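# Does Insideness Need Two Hidden Layers?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Ray Network of Villalobos et al. decides whether a pixel lies inside a digital Jordan curve using two hidden layers. One multiplies two adjacent rows of the image, and the other takes a parity. Parity alone is easy for one hidden layer, so we ask whether the multiplication can be avoided. We show that inner product modulo 2 on $\Omega(N)$ bits can be drawn as a single Jordan curve in an $N\times N$ image, with each pixel depending on at most one bit. For curves with crossing number at most $C$, one hidden layer with integer weights bounded by $W$ therefore needs $2^{\Omega(C)}/W$ neurons. We construct one with $W=4$ and $2^{O(C)}\log N$ neurons per pixel. On unrestricted curves, ReLU networks of any depth and with any real weights need $\Omega(N)$ neurons for the central pixel, which matches the Ray Network. A second construction treats polygons whose non-consecutive sides are at least $\rho$ pixels apart. There, one hidden ReLU layer that answers with unit margin needs width or weights of size $\exp(\Omega(N/\rho^3))/\mathrm{poly}(N)$, although $O(N)$ neurons suffice if all corners have even coordinates.

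## 1 Introduction

Telling the inside of a closed curve from its outside is a classical test of spatial vision (Ullman, 1984). Villalobos et al. (2020) observed that, on a pixel grid, the answer is the inner product modulo 2 of two adjacent half-rows. They turned this formula into the Ray Network, which has two hidden layers and uses $O(N)$ neurons for any one pixel. Villalobos et al. (2021) gave further architectures, and remarked that a shallow solution exists by universal approximation but might be impractically large. We know of no earlier bound that makes this remark precise.

Inner product is a standard hard function for shallow networks (Hajnal et al., 1993; Forster et al., 2001; Mukherjee & Basu, 2017). However, the ray formula only shows that insideness is at most as hard. The product could be an accident of the method. Indeed, when a curve is given as a set of edges, as in Nguyen & Cook (2010), insideness is a plain parity of input bits.

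In this paper we show that, for curves given as pixels, the product belongs to the problem. Hiding a Boolean function in a picture is an idea of Minsky & Papert (1969), who reduced parity to connectedness. Here a local change of the curve far from the queried pixel never affects the answer, so each bit must act along a whole loop around that pixel. Moreover, no pixel may compute a product, and every input must produce one valid curve. Section 3 meets these requirements. Section 4 shows that the resulting exponential dependence on the crossing number is the right one. Section 5 uses a different argument for curves that never come close to themselves.

## 2 Insideness

An image is a matrix $X\in\{0,1\}^{N\times N}$, and two pixels are *adjacent* if they share a side. Following Villalobos et al. (2020), $X$ is a *digital Jordan curve* if its 1-pixels avoid the border and form a single cycle in which each is adjacent to exactly two others. An *edge* of the curve is a pair of adjacent 1-pixels.

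We address pixels by (column, row), with rows increasing upwards and the origin at the central pixel $p$. Put

$$t(X)=\sum_{a\ge1}X(a,0)\,X(a,-1),\qquad F(X)=(-1)^{t(X)}. \tag{1}$$

We say that the edges counted by $t$ *cross the ray*. Suppose $p$ is not on the curve. By the even-odd rule and Lemma 1 of Villalobos et al. (2020), $p$ is outside if $F=1$ and inside if $F=-1$.

**Definition 1.** The *crossing number* of a curve is the largest number of its edges that join two given consecutive rows or columns. For $C\le N$, let $\mathcal J(N,C)$ be the set of curves that avoid $p$ and have crossing number at most $C$.

The crossing number bounds $t$, so the Ray Network uses $N+O(C)$ neurons for $p$. The class $\mathcal J(N,N)$ contains every curve that avoids $p$.

**Definition 2.** A network with real output $f$ *solves insideness* on a class of curves if $F(X)f(X)>0$ throughout the class. It has *unit margin* if $F(X)f(X)\ge1$. The output is an affine function of the hidden neurons. With one hidden layer of width $s$,

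$$f(X)=a_0+\sum_{k=1}^s a_k\,\sigma(w_k\cdot X+b_k). \tag{2}$$

If a final ReLU $[g]_+$ outputs the exact 0/1 label, as in the Ray Network, then $\pm(2g-1)$ has unit margin. Our lower bounds therefore cover that format.

There is one easy case to keep in mind. If all corners of the curve have even coordinates, every 1-pixel of row $-1$ lies in the middle of a vertical side. Then $t=\sum_{a\ge1}X(a,-1)$ is linear, and one hidden layer of $O(C)$ ReLUs suffices.

## 3 The Inner-Product Curves

We first build a ring that twists two strands according to the product of two bits. We then nest such rings around $p$.

### 3.1 The Ring

Fix $j\ge1$ and bits $x,y$. Put $A=16j+2$, $B=16j$ and $H=16j+1$. For $|d|\le8$, let $R_d$ be the boundary of the rectangle $[-A+d,A-d]\times[-B+d,B-d]$.

**Track.** Number the $8H$ pixels of $R_0$ clockwise as $u_s$, starting from $u_0=(8,B)$. Adding $4H$ to $s$ is a half-turn. The corners are at $c=16j-6$ and $c=48j-6$, and at these positions plus $4H$. Near a corner we use coordinates $[a,b]$ in which $u_{c+a}=[a,0]$ and $u_{c-b}=[0,b]$. The *track* is the cycle given by $v_s=u_s$, except that at each corner

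$$v_{c-1}=[1,2],\qquad v_c=[1,1],\qquad v_{c+1}=[2,1].$$

**Slots.** For $k$ modulo $2H$, *inner slot* $k$ is $v_{4k+1-2x}$ and *outer slot* $k$ is $v_{4k+4+2y}$. These are the only track pixels set to 1.

Each slot is adjacent to exactly one other. For outer slot $k$, that neighbor is at position $4k+5$ if $x=0$, at $4k+3$ if $(x,y)=(1,0)$, and at $4k+7$ if $(x,y)=(1,1)$. Hence

$$\text{outer slot }k\text{ is adjacent to inner slot }k+\tau,\qquad \tau=1+xy. \tag{3}$$

The product thus arises from adjacency alone.

**Spokes and caps.** A *spoke of size $d$* is the shortest straight segment from an inner slot to $R_d$, or from an outer slot to $R_{-d}$. For the outer slot $v_c$ we choose the segment through $[1,0]$. A *cap of size $d$* from one slot to another consists of their spokes of size $d$ and the clockwise arc of $R_{\pm d}$ between them.

We draw the following for the inner slots, and again for the outer slots.

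1. Slots $0$ and $H$ receive spokes of size 8, whose far ends are called *ports*.
2. For $0\le m<4j$, a cap of size 4 joins slot $4m+1$ to slot $4m+4$, and a cap of size 2 joins slot $4m+2$ to slot $4m+3$. These two caps form *block* $m$.
3. Step 2 is repeated with $H$ added to all slot numbers.

Relative to position $16m+10$, the slots of block $m$ lie at

$$\{-5,-1,3,7\}-2x\quad\text{(inner)},\qquad \{-2,2,6,10\}+2y\quad\text{(outer)}. \tag{4}$$

Appendix A checks that the pieces have no unintended overlaps or adjacencies.

**Lemma 1.** The ring consists of two paths, each joining an outer port to an inner port. Exactly $3+xy$ of its edges cross the ray.

*Proof.* Label each adjacent pair in (3) by the number of its inner slot. The inner ports are attached to labels $0,H$ and the outer ports to labels $\tau,H+\tau$. Start at label $\tau$ and follow inner and outer caps alternately.

If $\tau=1$, the path runs
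$$4m+1\to4m+4\to4m+3\to4m+2\to4m+5$$
for $m=0,\dots,4j-1$, and ends at label $H$.

If $\tau=2$, it runs $4m+2\to4m+3\to4m+6$ until it reaches $H+1$. It then runs $H+4m+1\to H+4m+4\to H+4m+5$ until it reaches $2H\equiv0$.

In both cases the path visits exactly one label in each class modulo $H$. Its shift by $H$ is the second path and visits the remaining labels.

On the right side of the ring, rows $0$ and $-1$ have positions $16m+10$ and $16m+11$, where $m=2j-1$. By (4), both inner caps and the larger outer cap of this block span these positions, and no other cap does. The two track pixels are both 1 exactly when $x=y=1$. □

### 3.2 Nested Rings and Lower Bounds

Let $n\ge2$ be even and let $\mathbf x,\mathbf y\in\{0,1\}^n$. For $j=1,\dots,n$, draw ring $j$ with bits $x_j,y_j$. The rectangle $R_{-8}$ of ring $j$ is the rectangle $R_8$ of ring $j+1$. We connect the ports as follows.

- Join the upper outer port of ring $j$, in column $12+2y_j$, to the upper inner port of ring $j+1$, in column $9-2x_{j+1}$, by a horizontal segment. Join the lower ports by its half-turn image.
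- Join the inner ports of ring 1 by the path with corners $(-2,8)$ and $(-2,-8)$.
- Join the outer ports of ring $n$ along its rectangle $R_{-8}$, passing on the left.

By Lemma 1 the result is a single cycle. The connections do not cross the ray, so $t=3n+\mathbf x\cdot\mathbf y$. Together with Appendix A, this proves our first theorem.

**Theorem 1.** Let $n\ge2$ be even and $32n+23\le C\le N$. There are curves $X(\mathbf x,\mathbf y)\in\mathcal J(N,C)$ in which each pixel depends on at most one of the $2n$ bits, and

$$F(X(\mathbf x,\mathbf y))=(-1)^{\mathbf x\cdot\mathbf y}.$$

A function of one bit is affine. Every affine function of these images therefore has the form $\alpha(\mathbf x)+\beta(\mathbf y)$, and two known arguments for inner product apply.

The first is the rank argument of Forster et al. (2001). Suppose the $w_k$ in (2) have integer entries bounded by $W$. At most $C^2$ pixels vary, so for each neuron $\alpha$ takes at most $WC^2+1$ values. The matrix $f(X(\mathbf x,\mathbf y))$ thus has rank at most $1+s(WC^2+1)$. By Forster (2002), every real matrix with sign pattern $(-1)^{\mathbf x\cdot\mathbf y}$ has rank at least $2^{n/2}$.

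The second goes back to Gröger & Turán (1991); see Vardi et al. (2021) for ReLU networks. Process the neurons in order, maintaining a set $U\times V$ on which each earlier neuron is always active or always inactive. On this set, the input of the next neuron has the form $\alpha(\mathbf x)+\beta(\mathbf y)$. Let $\bar\alpha,\bar\beta$ be medians over $U,V$. Keep $\{\alpha\ge\bar\alpha\}\times\{\beta\ge\bar\beta\}$ if $\bar\alpha+\bar\beta>0$, and keep $\{\alpha\le\bar\alpha\}\times\{\beta\le\bar\beta\}$ otherwise. After $s$ neurons and the output, the answer is constant on $U\times V$, and $|U||V|\ge4^{n-s-1}$. A constant submatrix of the Hadamard matrix $(-1)^{\mathbf x\cdot\mathbf y}$ has at most $2^n$ entries, so $s\ge n/2-1$.

Finally, Theorem 1 and equation (1) reduce the two problems to each other without adding neurons. We collect these conclusions.

**Theorem 2.** Let $87\le C\le N$, and let $n$ be the largest even integer with $32n+23\le C$. The following hold for networks that solve insideness on $\mathcal J(N,C)$.

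(a) One hidden layer with integer input weights bounded by $W$ needs width at least $(2^{n/2}-1)/(WC^2+1)$. The activation, biases and output weights may be arbitrary.

(b) A feed-forward ReLU network needs at least $n/2-1$ hidden neurons, whatever its depth, real weights and skip connections.

(c) For any activation and unrestricted weights, the least width of one hidden layer lies between the least widths that give the sign of $(-1)^{\mathbf x\cdot\mathbf y}$ on $n$ and on $N$ pairs of bits.

Other lower bounds for inner product transfer in the same way. For example, Tomar (2026, Theorem 6.8) obtains width $2^{\Omega(n)}$ for exact representation by one hidden ReLU layer with arbitrary weights, assuming a theorem from a recent preprint. None of our results depends on that work.

## 4 The Shallow Ray Network

Expanding $(-1)^t$ as a polynomial gives one hidden layer of width $N^{O(C)}$. We now reduce this to $2^{O(C)}\log N$. Sparse inputs are known to help shallow networks (Daniely et al., 2016). The rows of a curve need not be sparse, but their differences are.

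### 4.1 A Short Fourier Expansion

Fix a curve with crossing number at most $C$, and any pixel. For $0\le a\le N$, let $\xi_a$ be the value $a$ steps to the right of that pixel and $\zeta_a$ the value just below, padding with zeros. For $1\le a<N$ define

$$P_a=(\xi_a-\xi_{a-1},\ \xi_a-\xi_{a+1},\ \zeta_a-\zeta_{a-1},\ \zeta_a-\zeta_{a+1})\in\{-1,0,1\}^4.$$

Let $g(P)=-1$ if $P$ has an entry $1$ in its first half and in its second half, and let $g(P)=1$ otherwise. Each endpoint of a vertical edge has at most one horizontal neighbor on the curve. Hence $g(P_a)=-1$ exactly when $\xi_a\zeta_a=1$, and the label of the pixel is $F=\prod_a g(P_a)$.

Two vertical edges leave each maximal run of 1s in a row. A row therefore has at most $C$ runs and $2C$ changes of value. Each change affects at most two of the $P_a$, so at most $k=8C$ of them are nonzero.

Let $\omega=e^{2\pi\mathrm i/3}$. For $\theta=(\theta_a)$ with $\theta_a\in\{-1,0,1\}^4$, put $\ell_\theta=\sum_a\theta_a\cdot P_a$.

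**Lemma 2.** There are complex numbers $c_\theta$, depending only on $N$ and $C$, such that

$$F=\sum_\theta c_\theta\,\omega^{\ell_\theta},\qquad \sum_\theta|c_\theta|\le\Lambda:=(81e)^{2k}.$$

*Proof.* Identify $\{-1,0,1\}^4$ with $\mathbb Z_3^4$. Define $\varphi_{u,v}(0)=1$ and, for $P\neq0$,

$$\varphi_{u,v}(P)=u\,\frac{g(P)+g(-P)}2+\mathrm i v\,\frac{g(P)-g(-P)}2 .$$

The product $\Phi(u,v)=\prod_a\varphi_{u,v}(P_a)$ is a polynomial of degree at most $k$, and $\Phi(1,-\mathrm i)=F$.

Let $u,v$ be real numbers in $[-\delta,\delta]$, where $\delta=1/80$. Then $\varphi_{u,v}(-P)=\overline{\varphi_{u,v}(P)}$, and $|\varphi_{u,v}|\le1/80$ at the 80 nonzero points. The Fourier coefficients of $\varphi_{u,v}$ are therefore real and nonnegative, and they sum to $\varphi_{u,v}(0)=1$. So $\Phi(u,v)$ is a convex combination of the $\omega^{\ell_\theta}$, with coefficients independent of the image.

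Now recover $\Phi(1,-\mathrm i)$ by Lagrange interpolation in each variable, using $k+1$ equally spaced nodes from $-\delta$ to $\delta$. At a point of modulus 1, the absolute values of the interpolation weights sum to at most

$$\sum_{m=0}^k\frac{(1+\delta)^k}{(2\delta/k)^k\,m!\,(k-m)!}=\frac{81^kk^k}{k!}\le(81e)^k .$$

The two variables together give $\Lambda$. □

### 4.2 The Network

We sample the expansion, as in Bruck & Smolensky (1992) and Barron (1993). Let $S=\sum|c_\theta|$ and draw $\theta$ with probability $|c_\theta|/S$. The function $S\operatorname{Re}(c_\theta\omega^{\ell_\theta})/|c_\theta|$ has mean $F$ and is bounded by $\Lambda$. By Hoeffding's inequality, an average of $T$ independent samples errs by more than $1/2$ on a given input with probability at most $2e^{-T/(8\Lambda^2)}$.

The sequences $\xi,\zeta$ end in 0 and have at most $2C$ changes each, so there are at most $(N+1)^{4C}$ pairs. Hence some choice of $T=O(\Lambda^2C\log N)$ samples works for all curves and all pixels at once. Doubling the average gives unit margin.

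Each $\ell_\theta$ is a linear form in the pixels with integer coefficients in $[-4,4]$, and $|\ell_\theta|\le4k$. Any function of an integer $\ell\in[-4k,4k]$ is a constant plus a linear combination of the $8k$ neurons $[\ell-m]_+$, $-4k\le m<4k$. This proves the following.

**Theorem 3.** Insideness on $\mathcal J(N,C)$ is solved with unit margin by one hidden layer of $2^{O(C)}\log N$ ReLUs with integer input weights in $[-4,4]$. Used as convolution filters, the same weights label every pixel off the curve.

By Theorems 2(a) and 3, one hidden layer of polynomial width with polynomially bounded integer input weights suffices **if and only if** $C=O(\log N)$.

## 5 Well-Separated Curves

The curves of Section 3 have strands two pixels apart, and one might suspect that this crowding causes the difficulty. We now remove it.

**Definition 3.** A curve has *feature size $\rho$* if, viewed as a polygon, any two of its non-consecutive sides are at $\ell_\infty$-distance at least $\rho$.

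### 5.1 An Odd Relation

Let $\rho\ge2$, $N\ge48\rho$, $\lambda=2\rho$ and $n=\lfloor N/(24\rho)\rfloor-1$. Write $\langle a,b\rangle=(\lambda a,\lambda b)$, and let $Q_r$ be the boundary of the square of radius $\lambda r$ around $p$.

For $r=6,12,\dots,6n$, the region between $Q_{r-3}$ and $Q_{r+3}$ is a *band*. A *filling* is a pair of disjoint paths through its interior that join the inner ports $\langle\pm1,r-3\rangle$ to the outer ports $\langle\pm1,r+3\rangle$, in either order. We regard a filling $Y$ as a 0/1 image. Its sign $\varepsilon(Y)$ is $+1$ or $-1$ according as an even or odd number of its edges cross the ray.

Choose a filling $Y^{(j)}$ in each band. Join the innermost ports through $\langle\pm1,2\rangle$ and the outermost ports through $\langle\pm1,6n+4\rangle$. This gives one closed curve, which fits in the image and avoids $p$. For a fixed integer array $X_*$,

$$X=X_*+\sum_jY^{(j)},\qquad F(X)=\prod_j\varepsilon(Y^{(j)}). \tag{5}$$

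The next lemma, proved in Appendix B, replaces the ring of Section 3. It gives two lists of fillings that cover every pixel equally often but have opposite total sign.

**Lemma 3.** Each band has $L\le109\rho$ pairs of fillings $(Y_k,Y_k')$ with

$$\sum_kY_k=\sum_kY_k',\qquad \prod_k\varepsilon(Y_k)\varepsilon(Y_k')=-1 .$$

Choosing any one of these fillings in each band gives a digital Jordan curve of feature size $\rho$.

Let $X$ be obtained by choosing uniformly from the list of $2L$ fillings, independently in each band.

**Lemma 4.** For every real array $w$,

$$\big|\mathbb E\,F(X)e^{\mathrm i w\cdot X}\big|\le\eta:=e^{-n/(109\rho)^2}.$$

*Proof.* In one band put $z(Y)=\varepsilon(Y)e^{\mathrm i w\cdot Y}$, and let $\gamma_k\in[0,\pi]$ be the angle between $z(Y_k)$ and $z(Y_k')$. Lemma 3 gives $\prod_k z(Y_k)/z(Y_k')=-1$. Hence $\sum\gamma_k\ge\pi$ and $\sum\gamma_k^2\ge\pi^2/L$. Since $\cos(\gamma/2)\le1-\gamma^2/\pi^2$ on $[0,\pi]$,

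$$|\mathbb E\,z|\le\frac1L\sum_k\cos\frac{\gamma_k}2\le1-\frac1{L^2}.$$

By (5), these bounds multiply over the $n$ bands. □

### 5.2 Lower Bounds

We first expand a halfspace in exponentials. On $D=N^2$ Boolean inputs, every halfspace can be written as $\{w\cdot X+b>0\}$ with integer coefficients and $|w\cdot X+b|\le M=2^{O(D\log D)}$ (Muroga et al., 1961). The indicator of an interval in $\mathbb Z_{2M+1}$ has $m$-th Fourier coefficient at most $1/(2|m|)$ in modulus, for $0<|m|\le M$. So the indicator of the halfspace is a combination of functions $e^{\mathrm i w'\cdot X}$ whose coefficients have total modulus at most

$$K=2+\ln M=O(N^2\log N).$$

By Lemma 4, its correlation with $F$ is at most $K\eta$.

For one hidden layer we use the discriminator argument of Hajnal et al. (1993). Let $\sigma$ be nonnegative and nondecreasing, and let $m_k$ be the largest value of neuron $h_k$ on the class. Then $h_k=\int_0^{m_k}\mathbf 1[h_k>u]\,du$ is an integral of halfspace indicators. Also $|\mathbb E F|\le\eta$, by Lemma 4 with $w=0$. Unit margin therefore implies

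$$1\le\mathbb E[Ff]\le K\eta\Big(|a_0|+\sum_k|a_k|m_k\Big).$$

Now take a network of $s$ ReLUs of any depth. The inputs with a given activation pattern form an intersection of $s$ halfspaces. On that set, $\operatorname{sign}f$ is a difference of two halfspace indicators. Summing over the at most $2^s$ patterns expands $\operatorname{sign}f$ in exponentials with total coefficient modulus at most $(2K)^{s+1}$. If $\operatorname{sign}f=F$ on the class, then $1\le(2K)^{s+1}\eta$.

Since $n\ge N/(72\rho)$, we have shown the following.

**Theorem 4.** There is an absolute constant $c>0$ such that, for $\rho\ge2$ and $N\ge48\rho$, the following hold for networks that solve insideness on all curves of feature size $\rho$ that avoid $p$.

(a) If the network has one hidden layer, a nonnegative nondecreasing activation, arbitrary real weights and unit margin, then

$$|a_0|+\sum_k|a_k|m_k\ \ge\ \frac{c\,e^{cN/\rho^3}}{N^2\log N}.$$

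(b) A feed-forward ReLU network of any depth and with any real weights has at least $cN/(\rho^3\log N)-1$ hidden neurons.

For ReLUs we have $m_k\le\|w_k\|_1+|b_k|$. So for each fixed $\rho$, part (a) forces the width or the parameters to be exponential in $N$.

## 6 Conclusion

A single digital Jordan curve can encode an inner product of linear length. With polynomially bounded integer weights, the two hidden layers of the Ray Network can be replaced by one of polynomial width exactly when the crossing number is $O(\log N)$. For one central pixel on unrestricted curves, no ReLU network improves on its number of neurons by more than a constant factor. For networks with unit margin and polynomially bounded weights, keeping the strands a fixed distance apart leaves the exponential cost in place, while aligning the corners to the even grid removes it.

We have not optimized the constants in the exponents or the dependence on $\rho$. With no restriction on the weights, Theorem 2(c) reduces the width of one hidden layer to the same question for inner product, but does not determine it.

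## A Details for Proof of Theorem 1

We check that the pieces meet or touch only where the construction joins them.

**Between rings.** The caps of a ring lie between its rectangles $R_4$ and $R_{-4}$. The connections lie on or beyond $R_{\pm8}$, and only the ends of the spokes of size 8 reach them.

**Outside the track.** Project each pixel of an outer cap or spoke, other than $v_c$, to the nearest pixel of $R_0$. Adjacent pixels have equal or consecutive projections. A spoke projects to the position of its slot, except that the spoke of $v_c$ projects to $u_{c+1}$. Distinct spokes thus project at least 3 positions apart, and each cap projects to the arc between its spokes. Hence distinct blocks and spokes of size 8 do not touch, and a small cap does not touch the spokes of the large cap around it. The arcs of those two caps lie on $R_{-2}$ and $R_{-4}$, so the caps do not touch at all.

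**Inside the track.** The corners have positions $16m+10$ for $m=j-1$ and $m=3j-1$, up to a half-turn. By (4), for $x=0$ the inner block at a corner consists of the polygonal lines

$$[1,2],\,[3,2],\,[3,0]\qquad\text{and}\qquad[0,5],\,[4,5],\,[4,4],\,[7,4],\,[7,0].$$

For $x=1$ it consists of their mirror images under $[a,b]\mapsto[b,a]$. The two lines do not touch, and their coordinates are at most 7.

Every other inner block, and each inner spoke of size 8, stands on a single side of $R_0$ at distance at least 9 from both ends. It therefore touches neither a corner block nor a piece standing on another side. Along one side, the spokes are 4 apart and the arcs lie on $R_2$ and $R_4$, so the argument used outside the track applies.

**On the track.** Track pixels are adjacent only when consecutive, and the track separates the inner pieces from the outer ones. A drawn pixel off the track can touch it only as the first step of a spoke. Such a pixel touches a track pixel other than its own slot only in the following cases.

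| Case | Drawn pixels | Other track pixel touched |
|---|---|---|
| $x=0$ | $[2,2]$, $[3,1]$ | $v_{c+1}$ |
| $x=1$ | $[2,2]$, $[1,3]$ | $v_{c-1}$ |
| $y=1$ | $[1,0]$ | $v_{c+2}$ |

By (4), that track pixel is 0 in each case. The cycle is therefore a digital Jordan curve.

**Dependence on the bits.** In ring $j$, the odd track positions and the pixels strictly between the track and $R_8$ depend only on $x_j$. The even track positions and the pixels strictly between the track and $R_{-8}$ depend only on $y_j$. On an upper connecting segment, columns 7 and 8 depend on $x_{j+1}$, columns 9 to 12 are constant, and columns 13 and 14 depend on $y_j$. The lower segments are symmetric. The innermost connection depends only on $x_1$, and the outermost only on $y_n$.

**Size.** The curve avoids $p$ and lies in a square of $32n+21$ pixels per side centered at $p$. So it avoids the border and has crossing number at most $C$. □

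## B Proof of Lemma 3

A *domino* is a pair of adjacent pixels. We find two fillings of opposite sign whose difference is a signed sum of dominoes on $Q_r$. We then cancel the dominoes using pairs of fillings of equal sign.

**Step 1 (A pair of opposite sign).** Put $z_a=\langle a,r\rangle$ for $a=-1,0,1,2$. Both $Y_1$ and $Y_1'$ contain the vertical segments from the inner ports to $z_{-1}$ and $z_1$. For $a=0,2$, both also contain the polygonal line

$$z_a,\ \langle a,r+2\rangle,\ \langle a-1,r+2\rangle,\ \langle a-1,r+3\rangle .$$

Complete $Y_1$ with the clockwise arcs $z_0z_1$ and $z_2z_{-1}$ of $Q_r$. Complete $Y_1'$ with the other two arcs. Then $\varepsilon(Y_1)=-1$ and $\varepsilon(Y_1')=1$. In terms of half-open clockwise arcs,

$$Y_1-Y_1'=[z_0,z_1)+[z_2,z_{-1})-(z_{-1},z_0]-(z_1,z_2]. \tag{6}$$

Since $\lambda$ is even, each of these arcs splits into dominoes. Every domino lies on one side of $Q_r$, and lies entirely in columns $\ge0$ or entirely in columns $\le0$. We treat the first kind. The second is handled by the mirror image of the construction.

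**Step 2 (A filling that runs beside the dominoes).** Let $G$ consist of the following two paths.

- From $\langle-1,r-3\rangle$, go up to $Q_{r-1}$ and follow it clockwise to $\langle-(r-1),0\rangle$. Go left to $Q_{r+1}$, follow it counterclockwise to $\langle-1,r+1\rangle$, and go up to the port.
- From $\langle1,r-3\rangle$, go up to $Q_{r-2}$ and follow it clockwise to $\langle-(r-2),1\rangle$. Go left to $Q_{r+2}$, follow it counterclockwise to $\langle1,r+2\rangle$, and go up to the port.

The paths are disjoint, because each passes through the other's squares only at places that the other does not use. In columns greater than $-\lambda$, the filling $G$ contains all of $Q_{r+1}$ and nothing strictly between $Q_{r-1}$ and $Q_{r+1}$.

**Step 3 (Bumps produce a domino).** Take the top, right or bottom side of $Q_{r+1}$. Use pixel coordinates $(a,h)$, where $a$ runs along the side and $h$ is the distance inwards. The corresponding side of $Q_r$ is at height $\lambda$.

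A *bump* on $[a,b]$ of height $h$ replaces the segment from $(a,0)$ to $(b,0)$ by the other three sides of $[a,b]\times[0,h]$. This rectangle is far from $p$, so its boundary crosses the ray an even number of times. A bump therefore preserves the sign of a filling.

The difference between the bumps of heights $\lambda$ and $\lambda-1$ on $[a,b]$ is

$$\Delta(a,b)=\mathbf 1_{[a,b]\times\{\lambda\}}-\mathbf 1_{[a+1,b-1]\times\{\lambda-1\}} .$$

Comparing the two rows separately gives

$$\Delta(a,a+\rho)+\Delta(a-\rho,a+1)-\Delta(a-\rho,a+\rho)=\mathbf 1_{\{a,a+1\}\times\{\lambda\}}. \tag{7}$$

**Step 4 (Many dominoes at once).** Group the dominoes of (6) by half-plane, side, sign, and the residue of $a$ modulo $3\rho$. There are at most $2\cdot3\cdot2\cdot3\rho=36\rho$ groups.

Within a group, the intervals $[a-\rho,a+\rho]$ are at least $\rho$ apart. For each term of (7), we can thus add the bumps for the whole group to $G$ simultaneously. The sum of a group is then a signed sum of three differences, each between two fillings of equal sign. Substitute this into (6) and order each pair suitably. We obtain $\sum_k(Y_k-Y_k')=0$ with $L\le108\rho+1$, and only the first pair has opposite signs.

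**Step 5 (Feature size).** Without bumps, the assembled curve is a simple polygon with corners in $\lambda\mathbb Z^2$, so it has feature size $\lambda$. In each band, bumps are added to only one side. They have width at least $\rho$ and height at least $\lambda-1\ge\rho$, and they are at least $\rho$ apart. They extend at most $\rho$ beyond their dominoes and no further inwards than the line of $Q_r$. By Step 2, they stay at distance at least $\lambda-\rho=\rho$ from the ends of their own side and from every other side. The curve thus has feature size $\rho$, and since $\rho\ge2$, it is a digital Jordan curve. □
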